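# Disjoint Partial-Success Paths in Acyclic Networks: A Polylogarithmic Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the problem of selecting disjoint paths from $k$ roots in a directed acyclic graph whose arcs carry nonnegative profits and fail independently. A path may end anywhere, and it earns the profits of the arcs that precede its first failure. The objective is to maximize the expected total profit. We develop a randomized algorithm that runs in expected polynomial time and has approximation ratio $O(\log^3 k)$, for arbitrary profits and probabilities. The ratio improves to $O(\log^2 k)$ for unit profits and a common probability, and for the failure-free unit-profit problem with a cap on the number of arcs per path. The previous guarantees of which we are aware are linear in $k$ or in the path length. Our algorithm rounds the path linear program, whose worst-case integrality gap on acyclic graphs we place between $\Omega(\log k)$ and $O(\log^3 k)$. For all-or-nothing paths to a common sink, the corresponding gap can be as large as $k/2$.

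**Keywords:** networks, disjoint paths, failure-aware chains, approximation algorithms, integrality gap

## 1 Introduction

Path problems that combine additive profits with multiplicative success probabilities arise in reliability, project management and barter exchange. In the *all-or-nothing* model a solution earns its profit only if none of its elements fails. Goldberg and Rudolf (2020) studied this objective for subsets. Goldberg and Poss (2020) extended it to a path in a directed acyclic graph (DAG), proved NP-hardness and developed fully polynomial approximation schemes. They concluded by pointing to a *partial-success* model, motivated by donation chains in kidney exchange. Such a chain is executed arc by arc, and the transplants that precede its first failure keep their value (Dickerson et al., 2019).

A single partial-success chain in a DAG can be optimized by a simple recursion. The difficulty appears when there are $k$ chains, one per altruistic donor, that must be disjoint. The same problem describes a fleet of unreliable vehicles that collect rewards on collision-free routes in a time-expanded network, which is acyclic by construction. Kidney compatibility graphs do have cycles, and our results apply to them only when the transplants must respect a fixed order. Some such restriction is necessary. In a general digraph one failure-free chain is already a longest path, which cannot be approximated within $n^{1-\epsilon}$ unless P = NP (Björklund et al., 2004).

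Algorithmic work on failure-aware chains has concentrated on integer programming; see Dickerson et al. (2016, 2019), Bidkhori et al. (2020) and the references therein. We are aware of two worst-case guarantees that apply to DAGs. The best single chain is a $k$-approximation, and set packing gives a ratio of $O(L)$ when chains have at most $L$ arcs (see, for example, Berman, 2000). Both ratios can be polynomial in the size of the network.

Polynomial ratios are unavoidable for related problems. For arc-disjoint paths between prescribed terminal pairs in a DAG, the ratio $O(\sqrt n)$ of Chekuri et al. (2006) is essentially optimal under standard complexity assumptions (Chalermsook et al., 2014). Standard rounding methods also do not resolve our problem. Independent rounding (Raghavan and Thompson, 1987) produces paths that overlap. Rounding to an integral flow produces disjoint paths, but it may put all of the profit and all of the risk on one of them.

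We show that a ratio of $O(\log^3 k)$ is nevertheless achievable in every DAG. The main tool is a procedure that merges two families of disjoint paths while sweeping through the network. It abandons a chain once the chain has become too risky. Each abandoned chain leaves, in expectation, only a constant number of unserved path segments, however long the rest of the sweep is. We apply the procedure repeatedly to the unserved segments, each time with a finer partition of the network.

Section 2 defines the problem and states the main theorem. Section 3 introduces the linear programming bound and gives lower bounds on its gap. The merging procedure is developed in Section 4 and the approximation algorithms in Section 5.

## 2 Problem Definition

Let $G=(V,E)$ be a DAG with $n$ nodes and $m$ arcs, all reachable from a source $s$ of out-degree $k\ge2$. Each arc $e$ has a rational profit $c_e\ge0$ and a rational success probability $p_e\in(0,1]$. A *chain* is a path $\pi=(e_1,\dots,e_r)$ that starts at $s$. Under independent failures its expected profit is

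$$z(\pi)=\sum_{i=1}^{r}c_{e_i}\prod_{j=1}^{i}p_{e_j}.$$

A *packing* is a set of arc-disjoint chains. The problem is to determine

$$z^*=\max\Big\{\sum_{\pi\in\Pi}z(\pi):\ \Pi\text{ is a packing}\Big\}.\tag{1}$$

Node-disjoint paths from $k$ roots are a special case: join $s$ to the roots, split each node into an arc, and give the new arcs profit 0 and probability 1.

The best single chain has value $Z(s)$, where $Z(u)=\max\{0,\max_{e=(u,v)}p_e(c_e+Z(v))\}$. The problem with several chains is harder.

**Proposition 1.** *Problem (1) is strongly NP-hard.*

*Proof.* It is NP-complete to decide whether a DAG has arc-disjoint paths joining given pairs $(s_i,t_i)$, $i=1,\dots,k$ (Even et al., 1976). Give its arcs profit 0 and probability 1. Add arcs $(s,s_i)$ with profit 0 and probability $i/k$, and arcs from $t_i$ to new nodes with profit $i$ and probability 1. A chain that uses the $i$th arc of the first kind and the $j$th arc of the second kind has value $ij/k\le(i^2+j^2)/(2k)$, with equality only if $i=j$. Hence $z^*\ge\sum_i i^2/k$ if and only if the required paths exist. □

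Our main result is stated relative to the linear program (LP)

$$z_{LP}=\max\Big\{\sum_\pi z(\pi)x_\pi:\ \sum_{\pi\ni e}x_\pi\le1\ \ (e\in E),\ x\ge0\Big\},\tag{2}$$

which has a variable for each nonempty chain. Clearly $z_{LP}\ge z^*$.

**Theorem 1.** *There is a randomized algorithm that, for every instance of (1) on a DAG, runs in expected polynomial time and returns a packing of value $\Omega(z_{LP}/\log^3k)$.*

The following notation is used throughout. For a vector $w$ on the arcs, $w(\pi)=\sum_{e\in\pi}w_e$ and $w(\Pi)=\sum_{\pi\in\Pi}w(\pi)$. A *system* $\mu$ is an explicit list of nonempty paths $Q$ with coefficients $\mu_Q>0$. Its *mass* is $|\mu|=\sum_Q\mu_Q$, and its *load* on $e$ is $\bar\mu_e=\sum_{Q\ni e}\mu_Q$. A *fractional packing* is a system of chains with all loads at most 1.

We also use two standard facts about flows (Schrijver, 2003).

* **(F1)** Place unit supplies and demands at the nodes of a digraph. Suppose that at each node, out-degree minus in-degree equals supply minus demand. Then arc-disjoint paths, possibly empty, match the supplies to the demands. In an acyclic digraph these paths use every arc.
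* **(F2)** A flow that respects integer capacities is a convex combination of polynomially many integral flows that respect them. The combination can be found in polynomial time.

## 3 Bounding $z^*$

To solve (2) we use the probability rounding of Goldberg and Poss (2020).

**Proposition 2.** *Let $\rho=1-1/n$ and round every $p_e$ down to an integer power of $\rho$. The value of each chain decreases by a factor of at most 3. For the rounded instance one can compute in polynomial time an optimal solution $x$ of (2) and a vector $y\ge0$ such that*

$$z(\pi)\le y(\pi)\ \text{ for every chain }\pi,\qquad z(\pi)=y(\pi)\ \text{ if }x_\pi>0.\tag{3}$$

*Proof.* The first claim holds because $\rho^{n-1}\ge1/3$. Write the rounded probabilities as $\rho^{j_e}$. The integers $j_e$ are bounded by a polynomial in the input length.

Form a network with nodes $(v,j)$ for $0\le j\le\sum_ej_e$. Each arc $e=(u,v)$ has copies from $(u,j)$ to $(v,j+j_e)$, with objective coefficients $c_e\rho^{j+j_e}$. Flow starts at $(s,0)$ and may end anywhere, and the total flow on the copies of $e$ is at most 1. This LP has polynomial size and is equivalent to (2) by path decomposition. Let $y$ be the optimal dual multipliers of the capacity constraints. Then (3) follows from dual feasibility and complementary slackness. □

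The next two examples use a triangular grid of the kind familiar from multicommodity flow (Garg et al., 1997). Its nodes are $(i,j)$ for $1\le j\le i\le k$. Arcs lead from $(i,j)$ to $(i,j+1)$ and to $(i+1,j)$ whenever these nodes exist. There are also arcs from a root $s_i$ to $(i,1)$ and from $(k,j)$ to a terminal $t_j$. Paths must be node-disjoint. Unless stated otherwise, arcs have profit 0 and probability 1.

Let $\pi_i$ go from $s_i$ along row $i$ to $(i,i)$ and then down column $i$ to $t_i$. Each node lies on at most two of these paths, so $x_{\pi_i}=1/2$ is feasible. The grid can be drawn in a disc with

$$s_1,\dots,s_k,\ t_1,\dots,t_k,\ (k,k),\dots,(1,1)$$

on the boundary in this order. Consider disjoint paths from $s_i$ to $t_j$ and from $s_{i'}$ to $t_{j'}$, where $i<i'$. By planarity $j'<j$, and the second path contains no diagonal node.

**Example 1.** Give the arc leaving $s_i$ probability $1/\lceil\sqrt i\,\rceil$, and give the arc entering $t_j$ profit $1/\lceil\sqrt j\,\rceil$. Then $z_{LP}\ge\sum_i1/(8i)$. Any $r$ disjoint paths that reach terminals do so in reverse order, so their value is at most $\sum_{i=1}^r(i(r+1-i))^{-1/2}\le4$. Thus $z_{LP}/z^*=\Omega(\log k)$.

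**Example 2.** Suppose instead that every path must reach a terminal, and that its value is the all-or-nothing objective $\sum_{e\in\pi}c_e\prod_{e\in\pi}p_e$. Equivalently, join the terminals to a common sink. Give the arc leaving each diagonal node profit 1 and probability $1/2$. The fractional solution has value $k/4$. In a set of disjoint paths only one can visit the diagonal, and its value is at most $\max_{j\in\mathbb N}j2^{-j}=1/2$. The gap is at least $k/2$, so the bound of Theorem 1 fails for this objective.

## 4 Merging Two Families of Disjoint Paths

In this section the network is *layered*: $s$ is the only node at level 0, and every arc goes up by one level. Each arc has a *length* $\ell_e\in[0,1]$, and we set $H=800$.

Fix levels $0=\tau_0<\dots<\tau_S$, where $\tau_S$ is the top level. The arcs between levels $\tau_{i-1}$ and $\tau_i$ form *slab* $i$. A *segment* is a nonempty path contained in one slab. The *run* of a nonempty chain is its part in the slab that contains its last arc. The preceding part, which may be empty, is its *stem*.

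Suppose that $\pi_1,\dots,\pi_N$ have pairwise arc-disjoint stems and pairwise arc-disjoint runs. A stem may still share arcs with any number of runs. Algorithm 1 resolves these conflicts. It returns a packing $\Pi$ of short chains and a set $\mathcal L$ of *leftover* segments. Switching along random alternating paths is a standard device in dependent rounding (see, for example, Chekuri et al., 2011). The additional requirement here is a bound on $|\mathcal L|$ that does not depend on the number of slabs.

Let $I_i$ be the set of indices $j$ for which the run of $\pi_j$ lies in slab $i$. Let $J_i=I_i\cup\dots\cup I_S$, with $J_{S+1}=\emptyset$. In slab $i$, the *entry* of $j\in J_i$ is the node of $\pi_j$ at level $\tau_{i-1}$, and the *exit* of $j\in J_{i+1}$ is its node at level $\tau_i$.

Before slab $i$ is processed, a set $M_i\subseteq J_i$ is *marked*. A marked index is either *occupied* or *vacant*. An occupied index holds its own chain under construction, which ends at the entry of that index and has length at most $H$.

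---

**Algorithm 1** Merging stems and runs

**Input:** $\pi_1,\dots,\pi_N$ as above, and $0<\eta<1$.

Mark each index independently with probability $\eta$, and occupy each marked index with an empty chain. Then, for $i=1,\dots,S$:

1. Draw a fair bit $\chi_i$. Let $B_i=M_i\cap I_i$ if $\chi_i=1$, and $B_i=\emptyset$ otherwise. Let $R$ be the arc set of the runs indexed by $B_i$. Let $P$ be the set of all stem arcs in slab $i$, regardless of marks.

2. Form the digraph consisting of $P\setminus R$ and the reversals of $R\setminus P$. Place a supply at the entry and a demand at the exit of each $j\in J_{i+1}$. Place a supply at the last node and a demand at the first node of each run indexed by $B_i$. Apply (F1), using a fixed rule that depends only on $i$ and $B_i$. Call the resulting paths *detours*.

3. Start with the arc set $R$. *Apply* the detour that starts at the supply of each occupied $j\in J_{i+1}$: add its forward arcs and delete its reversed arcs. Call the result $\Phi_i$.

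   This set is a flow. Its supplies are at the entries of the indices in $B_i$ and of the occupied indices in $J_{i+1}$. Its demands are at the ends of the runs indexed by $B_i$ and at the ends of the applied detours. If an applied detour ends at the demand of some $j\in B_i$, cancel this demand against the supply of $j$. Use (F1) to partition $\Phi_i$ into paths matching the remaining supplies and demands.

4. If one of these paths starts at a vacant index, put it in $\mathcal L$. Otherwise append it to the chain of its index, stopping as soon as the length of that chain exceeds $H$. In that event the chain *expires*, and the rest of the path, if any, is put in $\mathcal L$.

5. For each $j\in J_{i+1}$, consider the detour that ends at the demand of $j$. If it starts at the supply of $j'\in J_{i+1}$, put $j$ in $M_{i+1}$ exactly when $j'\in M_i$. Otherwise give $j$ a *fresh* mark, independently with probability $\eta$.

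   If an unexpired chain was extended to the demand of $j$, it now occupies $j$. The other indices in $M_{i+1}$ are vacant, and all other chains are finished.

**Output:** the set $\Pi$ of all nonempty chains constructed, the set $\mathcal L$, and $\Phi=\bigcup_i\Phi_i$.

---

In Step 2, fact (F1) applies because the digraph represents the difference between the flows $P$ and $R$. In Step 5, a chain can reach the demand of $j$ only if the detour ending there was applied. That detour started at a marked index, so an occupied index is always marked.

**Lemma 1.** *The paths in $\Pi$ and $\mathcal L$ partition $\Phi$, and every chain in $\Pi$ has length at most $H+1$. Moreover:*

*(i) $\Pr[e\in\Phi]\le\frac\eta2\,\mathbf 1[e\text{ is on a run}]+\eta\,\mathbf 1[e\text{ is on a stem}]$ for every arc $e$;*

*(ii) $\Pr[e\in\Phi]\ge\frac\eta2(1-\eta)$ for every arc $e$ on a run;*

*(iii) $\mathbb E|\mathcal L|\le\frac{\eta^2}{2}N+\frac2H\,\mathbb E\,\ell(\Pi)$.*

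*Proof.* The first sentence follows from Steps 3 and 4 and from $\ell_e\le1$.

We claim that $M_i$ contains each index of $J_i$ independently with probability $\eta$. This holds for $i=1$. Suppose that it holds for $i$. The set $B_i$ depends only on $\chi_i$ and $M_i\cap I_i$. Conditional on $B_i$, the marks on $J_{i+1}$ are therefore still independent with probability $\eta$. Step 5 moves some of these marks by an injection determined by $B_i$, and draws the remaining marks afresh. This proves the claim for $i+1$. Occupancy may depend on the history in a complicated way, but it has no influence on the marks.

*Proofs of (i) and (ii).* Let $e$ lie in slab $i$. If $e$ is on a run, then $\Pr[e\in R]=\eta/2$. Otherwise $e\notin R$.

Now condition on $B_i$, which fixes $R$ and the detours. The arc $e$ belongs to at most one detour. That detour is applied only if it starts at a marked index of $J_{i+1}$, an event of conditional probability at most $\eta$. Hence an arc of $R$ remains in $\Phi_i$ with conditional probability at least $1-\eta$. An arc outside $R$ can enter $\Phi_i$ only if it is on a stem, and it does so with conditional probability at most $\eta$.

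*Proof of (iii).* Let $\alpha_i$ be the number of vacant indices before slab $i$, and let $\beta_i$ be the number of them in $I_i$. Let $\phi_i$ and $\psi_i$ be the numbers of fresh marks and of expirations in slab $i$.

An index that is vacant after slab $i$ obtained its mark in one of three ways.

* The mark is fresh. There are $\phi_i$ such indices.
* The mark comes from a vacant index of $J_{i+1}$. There are at most $\alpha_i-\beta_i$ such indices.
* The mark comes from an occupied index. Then a path of Step 3 ends at its demand. Either this path started at a vacant index of $B_i$, or its chain expired. There are at most $\chi_i\beta_i+\psi_i$ such indices.

Thus $\alpha_{i+1}\le\alpha_i-(1-\chi_i)\beta_i+\phi_i+\psi_i$. Since $\alpha_1=\alpha_{S+1}=0$, summing gives

$$\sum_i(1-\chi_i)\beta_i\le\sum_i(\phi_i+\psi_i).$$

The bit $\chi_i$ is drawn after $\beta_i$ is determined, so $\mathbb E[\chi_i\beta_i]=\mathbb E[(1-\chi_i)\beta_i]$. By Step 4,

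$$\mathbb E|\mathcal L|\le\mathbb E\sum_i(\chi_i\beta_i+\psi_i)\le\mathbb E\sum_i\phi_i+2\,\mathbb E\sum_i\psi_i.$$

Exactly $|B_i|$ detours start at the supplies of runs, so $\mathbb E\phi_i\le\eta\,\mathbb E|B_i|=\eta^2|I_i|/2$. Every expired chain has length greater than $H$, so $\sum_i\psi_i\le\ell(\Pi)/H$. □

The next lemma obtains an input for Algorithm 1 from a system of chains. The *stem load* and the *run load* of a system are the loads of its stems and of its runs. A system is *thin* if, for each slab, the chains with runs in that slab have mass at most 1.

**Lemma 2.** *Let $\nu$ be a system of chains with stem load $b\le1$ and run load $r\le1$. In polynomial time one can sample chains $\pi_1,\dots,\pi_N$ with arc-disjoint stems and arc-disjoint runs such that*

$$\Pr[e\text{ is on a stem}]=b_e,\qquad\Pr[e\text{ is on a run}]=r_e,\qquad\mathbb EN=|\nu|.$$

*If $\nu$ is thin, one can also ensure that each slab contains at most one run, and that this run is the run of a chain of $\nu$.*

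*Proof.* Take one copy of the network for the stems and a separate copy of each slab for the runs, all with unit capacities. Join each node at level $\tau_{i-1}$ of the first copy to its twin in the copy of slab $i$. Join the other nodes of that slab copy to a common sink. These joining arcs are uncapacitated. The system $\nu$ defines a flow of value $|\nu|$ in this network. Sample an integral flow using (F2), and decompose it into paths.

If $\nu$ is thin, replace the copy of slab $i$ by one node $o_i$, joined to the sink by an arc of capacity 1. Represent each run of $\nu$ in slab $i$ by its own arc from the first node of the run to $o_i$. Then sample in the same way. □

To iterate these steps in polynomial time, we replace their output distribution by a list of samples.

**Lemma 3.** *Let $\nu$ be a system of chains with stem load $b\le4$ and run load $r\le4$. Let $0<\eta,\gamma<1$. In expected time polynomial in the input size, $1/\eta$ and $1/\gamma$, one can compute a nonempty list of tuples $(\Pi,\mathcal L,\Phi,C)$ as follows. In each tuple, $\Pi$ is a packing of chains of length at most $H+1$, $\mathcal L$ is a set of segments, these paths partition $\Phi$, and $C\subseteq\Phi$. If $\langle\cdot\rangle$ denotes $8/\eta$ times the average over the list, then*

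$$\langle\mathbf 1[e\in\Phi]\rangle\le r_e+2b_e+\gamma\qquad(e\in E),\tag{4}$$

$$\langle\mathbf 1[e\in C]\rangle\ge(1-\eta)r_e-\gamma\qquad(e\in E),\tag{5}$$

$$\langle|\mathcal L|\rangle\le\eta|\nu|+\tfrac2H\langle\ell(\Pi)\rangle+\gamma.\tag{6}$$

*If $\nu$ is thin, then in each tuple the arcs of $C$ in any one slab lie on the run of a single chain of $\nu$.*

*Proof.* Apply Lemma 2 to $\nu/4$ and run Algorithm 1. Let $C$ consist of the arcs of $\Phi$ that lie on the sampled runs. By Lemmas 1 and 2, inequalities (4)–(6) hold with $\gamma=0$ when averages are replaced by expectations.

The random variables involved are bounded by $m$. By Hoeffding's inequality, polynomially many independent samples satisfy all $2m+1$ inequalities with probability at least $1/2$. The inequalities can be checked, so we repeat until they hold. □

## 5 Approximation Algorithms

**Rounding with a length budget.** We first treat additive weights and lengths. The following theorem is the combinatorial core of the paper.

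**Theorem 2.** *Let $w,\ell\ge0$ be rational vectors on the arcs of a DAG. Let $x$ be a fractional packing whose chains satisfy $\ell(\pi)\le w(\pi)\le1$. Suppose that $T=\sum_\pi x_\pi w(\pi)\ge1$, and let $q=\lceil\log_2(2T+1)\rceil$. In expected polynomial time one can compute a packing $\Pi$ of chains of length at most $801$ with*

$$w(\Pi)\ge\frac{T}{320\,q(q+1)}.$$

We begin by preparing the network. Delete the arcs and nodes not used by $x$, so that $w_e,\ell_e\le1$. Number the nodes topologically from 0, and place node $i$ at level $im$. Subdivide every arc to obtain a layered network. For the $j$th original arc, assign its weight and length to its $j$th piece, and assign zero to its other pieces. There is now at most one arc of positive weight between any two consecutive levels.

A chain that ends inside a subdivided arc can be extended or shortened to an original node without changing its weight or length, and without creating a conflict. It therefore suffices to work in the layered network. Until the end of the proof of Theorem 2, $m$ denotes its number of arcs.

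Group the levels greedily into maximal consecutive *blocks*, each satisfying $\sum_{e\in\text{block}}w_e\bar x_e\le1$. For two consecutive blocks together this sum exceeds 1, so there are at most $2T+1\le2^q$ blocks. The *slabs of round $t$*, for $0\le t\le q$, are formed by grouping the blocks $2^{q-t}$ at a time, starting from the first. Round 0 has one slab, and the slabs of round $q$ are the blocks. Each slab is the union of at most two slabs of the next round.

Algorithm 2 maintains a system $\mu^t$ of leftover segments, with load $f^t$, and a vector $a^t$ of *unspent weight* satisfying

$$0\le a^t_e\le w_ef^t_e.\tag{7}$$

Each round spends some of this weight to reconnect the leftovers to $s$, and then applies Lemma 3.

---

**Algorithm 2** Rounding by repeated reconnection

**Input:** $w,\ell,x$ as in Theorem 2. Set $\eta=1/(10q)$ and $\gamma=1/(200qm)$.

*Round 0.* Use (F2) and (F1) to express the load $\bar x$ as a convex combination of loads of packings. Cut each chain just after the first arc at which its length exceeds $H$, if there is one, and record the truncated packings. Let $g^0$ be their average load, and let $\mu^1$ be the average system of the removed suffixes. Set $a^1_e=w_ef^1_e$.

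*Round $t=1,\dots,q$.*

1. Define the *share* of $e$ as $\sigma_e=a^t_e/f^t_e\le w_e$, with $0/0=0$. Cut the segments of $\mu^t$ at the slab boundaries of round $t$. If $t=q$, cut them further by ending a piece whenever its share reaches 8. Call the resulting system $\lambda$, and let $K_t=|\lambda|$.

2. For each segment $Q$ of $\lambda$, let $Q^\circ$ be its shortest prefix of share at least 1, or $Q$ itself if $\sigma(Q)<1$. Spend
$$u^t_e=\sigma_e\sum_{Q:\,e\in Q^\circ}\lambda_Q.$$

3. Discard each $Q$ with $\sigma(Q)<1$. For every other $Q$, define a random chain as follows. Choose $e\in Q^\circ$ with probability $\sigma_e/\sigma(Q^\circ)$. Choose a chain $\pi\ni e$ of $x$ with probability $x_\pi/\bar x_e$. *Borrow* the part of $\pi$ before $e$, and continue along $Q$ from $e$ onward.

   Let $\nu$ be the sum of these distributions with coefficients $\lambda_Q$. Let $b^t$ be the load of the borrowed parts.

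4. Apply Lemma 3 to $\nu$ with the slabs of round $t$, and record all packings in the list. Set $g^t_e=\langle\mathbf 1[\Pi\text{ uses }e]\rangle$ and $\mu^{t+1}_Q=\langle\mathbf 1[Q\in\mathcal L]\rangle$. Finally, set
$$a^{t+1}_e=\min\big\{a^t_e-u^t_e,\ \ \sigma_e\,\langle\mathbf 1[e\in C\text{ and }\mathcal L\text{ uses }e]\rangle\big\}.$$

**Output:** a recorded packing of maximum weight.

---

*Proof of Theorem 2.* Step 2 gives $u^t\le a^t$. Step 4 then preserves (7) and gives $a^{t+1}\le a^t-u^t$. At every stage, therefore,

$$a^t_e\le w_e\bar x_e\qquad\text{and}\qquad\sum_{j\le t}u^j_e\le w_e\bar x_e.\tag{8}$$

*Loads.* In Step 3 we have $\sigma(Q^\circ)\ge1$, so the mass reconnected at $e$ is at most $u^t_e$. By (8), every arc $e'$ satisfies

$$\sum_{j\le t}b^j_{e'}\le\sum_ew_e\bar x_e\sum_{\pi\ni e,e'}\frac{x_\pi}{\bar x_e}=\sum_{\pi\ni e'}x_\pi w(\pi)\le\bar x_{e'}.\tag{9}$$

Let $b$ and $r$ be the stem and run loads of $\nu$ in round $t$. Each stem is contained in a borrowed part, so $b\le b^t$. Also $b+r\le f^t+b^t$. Inequality (4) therefore gives $f^{t+1}+g^t\le f^t+2b^t+\gamma$ on every arc. Since $f^1+g^0=\bar x$, we obtain

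$$f^{t+1}+\sum_{j=0}^tg^j\le\bar x+2\sum_{j=1}^tb^j+t\gamma\le3\bar x+q\gamma.\tag{10}$$

Applying (10) to the preceding round and (9) to the current one shows that $b+r\le3\bar x+q\gamma\le4$. By induction, every application of Lemma 3 is valid. Moreover $\ell\cdot\bar x\le T$, so (10) yields

$$\sum_{t=0}^q\ell\cdot g^t\le3T+qm\gamma\le4T.\tag{11}$$

*Masses.* Let $K=\sum_{t=1}^qK_t$ and $Y=\sum_{t=1}^{q+1}|\mu^t|$. The segments of $\mu^t$ lie in slabs of round $t-1$, so cutting at the new boundaries at most doubles the mass. The additional cuts in round $q$ add mass at most $\sum_ea^q_e/8\le T/8$. Thus

$$K\le2Y+T/8.\tag{12}$$

Round 0 gives $|\mu^1|\le\ell\cdot g^0/H$. For $t\ge1$, inequality (6) gives $|\mu^{t+1}|\le\eta K_t+2\,\ell\cdot g^t/H+\gamma$. Since $q\ge2$, we have $\eta\le1/20$. By (11) and (12),

$$Y\le\frac1{20}\Big(2Y+\frac T8\Big)+\frac T{100}+\frac T{200},\qquad\text{and hence}\qquad Y\le\frac T{40}.\tag{13}$$

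*Weight left after the last round.* Write $A_t=\sum_ea^t_e\le T$. In round $q$, each segment retained in Step 3 has share at least 1. By (8), the unspent weight in a block is at most 1. The system $\nu$ of this round is therefore thin.

Each of its runs consists of a borrowed part, of share at most 1, and part of a segment of share at most 9. By the last statement of Lemma 3, the arcs of $C$ on any leftover segment have share at most 10. Consequently,

$$A_{q+1}\le10\,|\mu^{q+1}|\le10Y.\tag{14}$$

*Weight collected.* Consider round $t\ge1$. Every arc of $Q$ outside $Q^\circ$ lies on the run of each chain formed from $Q$. Hence $a^t_e-u^t_e\le\sigma_er_e$. An arc of $C$ is used either by $\mathcal L$ or by $\Pi$. Using (5) and $\sigma_e\le w_e\le1$, we obtain

$$a^{t+1}_e\ge(1-\eta)(a^t_e-u^t_e)-w_eg^t_e-\gamma.$$

Since $\sigma(Q^\circ)\le2$, we have $\sum_eu^t_e\le2K_t$. It follows that

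$$w\cdot g^t\ge A_t-A_{t+1}-\eta T-2K_t-m\gamma.$$

Sum these inequalities and add $w\cdot g^0=T-A_1$. By (12)–(14),

$$\sum_{t=0}^qw\cdot g^t\ \ge\ T-10Y-\frac T{10}-\Big(4Y+\frac T4\Big)-\frac T{200}\ \ge\ \frac T4.$$

Some round thus has $w\cdot g^t\ge T/(4(q+1))$. This quantity is at most $8/\eta=80q$ times the average weight of the packings recorded in that round, which proves the stated bound.

*Running time.* The number of segments of $\mu^{t+1}$ is at most $m$ times the number of samples, which is polynomial in $m$ and $q$. The supports therefore remain of polynomial size. Each $a^{t+1}_e$ is obtained from $a^t_e$ by multiplication with a rational number of polynomial length. All steps outside Lemma 3 take polynomial time. □

**General profits and probabilities.** Let $h_e=-\ln p_e$. Theorem 2 cannot be applied directly with $\ell=h$, because a valuable chain may have a very small success probability. We use the dual solution to show that, after a small perturbation of $h$, suitable prefixes of the LP chains are almost shortest paths.

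Subdivide each arc, giving the second piece profit 0 and probability 1. This changes neither $z^*$ nor $z_{LP}$. Now every arc of positive profit is the only arc entering its head. Round the probabilities and compute $x,y$ by Proposition 2. From here on $z$, $z_{LP}$ and $h$ refer to the rounded instance, which costs a factor of at most 3.

Fix $\epsilon=1/(30\cdot801)$ and a number $U>0$. Let $d(v)$ be the distance from $s$ to $v$ under the lengths $h+y/U$. For $e=(u,v)$ define

$$\tilde h_e=h_e+y_e/U+d(u)-d(v)\ge0,\qquad\tilde c_e=c_e\exp(-d(v)).$$

If a prefix $\omega'$ of a chain $\omega$ ends at $v$, then $h(\omega')\le d(v)+\tilde h(\omega')\le d(v)+\tilde h(\omega)$. Every chain therefore satisfies

$$z(\omega)\ge\tilde c(\omega)\exp(-\tilde h(\omega)).\tag{15}$$

The right-hand side is an all-or-nothing objective for the transformed data. Define

$$w_e=\frac{\min\{\tilde c_e,\epsilon U\}}{3\epsilon U},\qquad\ell_e=\frac{\tilde h_e}{30\epsilon}.$$

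**Lemma 4.** *Suppose that $x_\pi>0$ and $U<z(\pi)\le(1+\epsilon)U$. Let $\pi'$ be the shortest prefix of $\pi$ with $z(\pi')\ge\epsilon U$. Then $\ell(\pi')\le1/10$ and $1/9\le w(\pi')\le1$.*

*Proof.* Let $\pi''$ be $\pi'$ without its last arc, and let $v$ be the end of $\pi''$. Let $\omega$ be a path from $s$ to $v$ that attains $d(v)$, and put $\Delta=h(\pi'')-h(\omega)$.

The arcs after $v$ contribute at least $(1-\epsilon)U$ to $z(\pi)$. Replacing $\pi''$ by $\omega$ gives another chain, because the graph is acyclic, and multiplies this contribution by $\exp(\Delta)$. Applying (3) to both chains gives

$$\exp(\Delta)(1-\epsilon)U\le y(\omega)-y(\pi'')+y(\pi)\le y(\omega)-y(\pi'')+(1+\epsilon)U.$$

We have $\exp(\Delta)(1-\epsilon)\ge\exp(\Delta-2\epsilon)\ge1+\Delta-2\epsilon$. Hence

$$\tilde h(\pi'')=\Delta+\frac{y(\pi'')-y(\omega)}U\le3\epsilon.$$

The last arc $e$ of $\pi'$ has positive profit. It is thus the only arc entering its head, and $\tilde h_e=0$. This proves $\ell(\pi')\le1/10$.

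By (15), $\tilde c(\pi'')\le\exp(3\epsilon)z(\pi'')\le2\epsilon U$. The last arc has weight at most $1/3$, so $w(\pi')\le1$.

Finally, $y(\pi)/U\le1+\epsilon$. At each node of $\pi$, the distance $d$ therefore exceeds the $h$-length of the corresponding prefix by at most $1+\epsilon$. It follows that

$$\tilde c(\pi')\ge\exp(-1-\epsilon)z(\pi')\ge\epsilon U/3.$$

If no arc of $\pi'$ has $\tilde c_e>\epsilon U$, this gives $w(\pi')\ge1/9$. Otherwise one arc already has weight $1/3$. □

*Proof of Theorem 1.* Assume that $z_{LP}>0$. Every chain has value at most $z_{LP}$. Also $|x|\le k$, since each chain uses an arc leaving $s$. Chains of value at most $z_{LP}/(2k)$ thus contribute at most half of the objective.

Cover the remaining range of values by $O(\log k)$ intervals of the form $(U,(1+\epsilon)U]$. For one of them, the chains of $x$ with values in the interval have a mass $\xi$ satisfying

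$$\xi U=\Omega(z_{LP}/\log k).$$

Replace these chains by their prefixes from Lemma 4, and discard the other chains. Approximate each $w_e$ from below and each $\ell_e$ from above by nonnegative rationals, with error at most $1/(200n)$. The prefixes still satisfy $\ell(\pi')\le w(\pi')\le1$, and $w(\pi')\ge1/10$. They form a fractional packing of total weight $T$, where $\xi/10\le T\le k$.

If $T<1$, return any one of the selected chains before truncation. Its value exceeds $U\ge\xi U/10$.

Otherwise apply Theorem 2. Each returned chain $\omega$ has $\tilde h(\omega)\le30\epsilon\cdot801=1$. By (15), $z(\omega)\ge\tilde c(\omega)/3\ge\epsilon Uw(\omega)$. The packing therefore has value

$$\Omega\big(UT/\log^2k\big)=\Omega\big(z_{LP}/\log^3k\big).\qquad\square$$

**Unit profits.** The selection of a value interval is unnecessary in two basic cases.

**Corollary 1.** *Consider node-disjoint paths from $k$ roots in a DAG. Each of the following problems has an $O(\log^2k)$-approximation that runs in expected polynomial time:*

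*(i) maximize the total number of arcs used, when each path has at most $L$ arcs and $L$ is part of the input;*

*(ii) maximize the expected profit, when all arcs have profit 1 and the same success probability $p$.*

*Proof.* Split the nodes as in Section 2, and count only original arcs.

(i) If no chain has more than $L$ arcs, minimum-cost flow solves the problem exactly. Otherwise solve the path LP for chains of at most $L$ arcs, using a network indexed by position as in Proposition 2. Set $w_e=\ell_e=1/L$ on original arcs and zero elsewhere. Then $1\le T\le k$, and Theorem 2 returns chains of at most $801L$ arcs. Truncating each to at most $L$ arcs loses a factor of at most 801.

(ii) The case $p=1$ is again a flow problem. For $p<1$ let $L=\lceil1/(1-p)\rceil$. A chain with $j$ arcs has value $p(1-p^j)/(1-p)$. This is increasing and concave in $j$, is at most $p\min\{j,L\}$, and is at least $pL/4$ at $j=L$. It is therefore within a factor of 4 of $p\min\{j,L\}$, and the claim follows from (i). □

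**Discussion.** Theorem 1 and Example 1 place the worst-case integrality gap of (2) between $\Omega(\log k)$ and $O(\log^3k)$. In particular, if a family of chains in a DAG uses each arc at most $D$ times, then some packing has an $\Omega(1/(D\log^3k))$ fraction of its total value. Example 2 shows that the corresponding statement for all-or-nothing paths to a sink fails already for $D=2$. The proof relies on the freedom to abandon a chain and keep what it has earned. The constants in our bounds are large, and we make no claim about practical performance.

## 6 Conclusion

We have shown that disjoint partial-success chains in an acyclic network can be approximated within a factor that is polylogarithmic in the number of roots. The factor is independent of the network size, the profits and the probabilities.

Two questions remain open. The first is the exact order of the integrality gap, and whether a matching hardness of approximation holds; our logarithmic lower bound concerns the LP only. The second is whether the unit-profit problems of Corollary 1 admit a constant-factor approximation.
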